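# Correlation Clustering with an Excluded Weighted Minor

Claude

*Autonomous unpublished manuscript*

**Abstract.** With arbitrary weights, min-disagreement correlation clustering is Unique-Games-hard to approximate within any constant. Constant factors are known under seemingly unrelated restrictions, such as the probability constraint, pseudometric weights, or a minor-free graph. We give one condition that covers all three. Call $H$ a *weighted minor* of the matrix of total pair weights if it arises by rescaling objects and then merging groups that can be kept together at no loss, up to an additive error. Our main result is a deterministic $(2+\varepsilon)$-approximation for all instances that exclude any fixed weighted minor, with any fixed error. For $n$ objects and integer weights at most $\Lambda$, it runs in time quasi-polynomial in $n\Lambda$. Conversely, a rescaling-closed family that excludes no weighted minor encodes every instance with arbitrarily small error, though we do not bound the size of the encoding. Applications include blow-ups of minor-free graphs with comparable weights, and sums of dense and minor-free weights.

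## 1 Introduction

In correlation clustering [2], each pair $u,v$ of objects has a cost $w^+_{uv}$ for being separated and a cost $w^-_{uv}$ for being placed together. The task is to find a partition of least total cost. For general weights, an $O(\log n)$-approximation is known [6, 9], and every constant factor is Unique-Games-hard [7]. It is therefore natural to ask which restrictions on the weights make a constant factor possible.

**Correlation clustering with weight bounds.** Most known answers constrain the *profile* $W=w^++w^-$. Constant factors exist when all entries of $W$ are equal (the probability constraint) [1], when they lie in a fixed positive range [15], when $W$ is a pseudometric [10], and when $W$ is supported on a minor-free graph [9].

Mandaglio, Tagarelli and Gullo [20] proposed constraining the weights *globally*. They showed that guarantees under the probability constraint persist if the average entry of $W$ is at least $\Delta_{max}=\max|w^+_{uv}-w^-_{uv}|$. This threshold cannot be lowered by any constant factor. Indeed, one can pad an arbitrary instance with objects that repel everything with weight $\Delta_{max}$. The optimum is unchanged, and the average approaches $\Delta_{max}$. The obstacle is that a hard instance may be hidden inside the weights.

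**This work: correlation clustering with an excluded weighted minor.** We show that, once objects may be rescaled, hidden instances are the only obstacle. Suppose that some fixed profile $H$ cannot be hidden in $W$ with some fixed error $\delta$ (Definition 1). Then, for integer weights at most $\Lambda$ and fixed $\varepsilon$, a $(2+\varepsilon)$-approximate clustering can be computed in time

$$\exp\big(O((\log n\Lambda)^{c/\varepsilon^2})\big),$$

where $c$ is an absolute constant. The factor depends neither on $H$ nor on $\delta$, and $W$ may be split between $w^+$ and $w^-$ arbitrarily.

**Benefits and limits of the result.** The theorem yields a dichotomy. Every family of profiles closed under rescaling either admits this algorithm or encodes all instances of the problem. The theorem also covers profiles that are neither dense nor sparse. One example places many objects at each vertex of a planar graph and compares all objects at equal or adjacent vertices, with comparable weights. Another adds arbitrary planar weights to a pseudometric. We know of no earlier constant factor for either.

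The running time is quasi-polynomial only when the weights are quasi-polynomially bounded. On the classes studied before, the specialized algorithms are faster. The encodings in the dichotomy may be large, so they imply computational hardness only when they can be built efficiently.

**Summary of contributions and outline.** We define weighted minors (Section 3) and show that they are approximation-preserving reductions (Section 4.1). We prove that well-spread flows produce every weighted minor (Section 4.2). We use this fact twice: to optimize one cluster inside a given set (Section 4.3), and to find suitable sets (Section 4.4). The main theorem follows (Section 4.5), and then its applications (Section 5).

## 2 Related Work

**Correlation clustering.** Our outer loop is the cluster-insertion local search of Cohen-Addad *et al.* [8], which is the source of the factor 2. The closest algorithm is that of García-Soriano and Schohn [11]. They find an improving cluster by first confining it to a small universe and then optimizing there with additive error. This works on complete graphs with bounded weight ratio, and they obtain a factor of 1.387 in the unweighted case. We follow the same two-stage plan, but cannot rely on density in either stage.

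Fan, Lee and Lee [10] obtain $2+\varepsilon$ in polynomial time for pseudometric profiles. Jafarov *et al.* [15] also allow unbounded negative weights. That assumption depends on the signs and is outside our setting.

**Excluded structures.** Romero, Wrochna and Živný [24] unify dense and minor-free instances for maximization problems, where an error proportional to the total weight is affordable. Korhonen and Lokshtanov [17] find induced minors by sampling paths from a concurrent flow along a twice-subdivided graph. Approximation schemes on induced-minor-free graphs have since been obtained for independent set [4] and vertex deletion [19]. We borrow the sampling scheme of [17]. However, our graphs may be complete, so we must control weights rather than adjacency.

**Other tools.** Conditioning a relaxation to remove correlations comes from [3, 23]. Composing single-commodity flows across bisections is in the spirit of [16]. Our merging condition extends a contraction rule of [21]. The growth process of Lemma 5 is modeled on inverse mean curvature flow [14].

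## 3 Problem Definition

A *profile* is a symmetric nonnegative matrix with zero diagonal. For a profile $A$, let $A(S,T)=\sum_{u\in S,v\in T}A_{uv}$ and $\|A\|=\sum_{u<v}A_{uv}$. For a vector $x\ge0$, the *rescaling* $A^x$ has entries $x_ux_vA_{uv}$. Two objects are *$c$-connected* in $A$ if every cut separating them has weight at least $c$. This relation is transitive. For a function $q$ on objects, $q(S)=\sum_{v\in S}q_v$.

*Problem 1 (Min-CC).* Given a set $V$ of $n$ objects and profiles $w^+,w^-$ on $V$, find a partition $\mathcal C$ minimizing

$$\sum_{u<v:\ \mathcal C(u)=\mathcal C(v)}w^-_{uv}+\sum_{u<v:\ \mathcal C(u)\ne\mathcal C(v)}w^+_{uv}.$$

The minimum is denoted $OPT$, and $W=w^++w^-$ is the profile of the instance.

**Definition 1 (Weighted minor).** Let $H$ be a profile on $h\ge2$ objects and let $\delta>0$. We say that $W$ *contains* $(H,\delta)$ if there exist a vector $x\ge0$, a profile $G\le W^x$ with $\|W^x-G\|\le\delta$, and a partition $B_1,\dots,B_h$ of $V$ with roots $z_i\in B_i$, such that

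1. $G(B_i,B_j)=H_{ij}$ for all $i\ne j$;
2. $G(Y,B_i\setminus Y)\ge G(Y,V\setminus B_i)$ for all $i$ and all $Y\subseteq B_i\setminus\{z_i\}$.

Otherwise $W$ *excludes* $(H,\delta)$.

**Conventions.** Algorithms receive integer weights at most $\Lambda$, and $N=2n\Lambda$. Fix $H$, $\delta$ and $\varepsilon\in(0,1]$. Put $\alpha=\varepsilon/100$ and

$$\ell=C_0\big(\log N+h+\max H+1/\delta+1/\alpha\big),$$

where $C_0$ is a sufficiently large absolute constant. All constants in Section 4 are absolute. Exclusion passes to subsets of $V$, because $x$ may have zero entries. We may therefore treat the components of $w^+$ separately, and assume that $w^+$ is connected.

We use four known facts, with their logarithmic losses absorbed into $\ell$.

- **(F1)** [5] Let $\rho$ be a pseudometric and $\pi$ a distribution on at most $n$ points. Some 1-Lipschitz real function $\psi$ has $\mathbb E|\psi(u)-\psi(v)|\ge\mathbb E\rho(u,v)/\ell$ for independent $u,v\sim\pi$.
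- **(F2)** [12] Given a pseudometric $d$ and a profile $A$ on at most $n$ points, and $D>0$, some partition into parts of diameter at most $D$ cuts weight at most $(\ell/D)\sum_{u<v}A_{uv}d(u,v)$.
- **(F3)** [18] In a digraph on at most $2n$ nodes, the minimum of $\mathrm{cap}(Z\to\bar Z)/\min(|Z|,|\bar Z|)$ can be approximated within a factor $\ell$ in polynomial time.
- **(F4)** [13, 22] Given a connected graph on at most $n+1$ vertices with integer capacities $N^{O(1)}$, one can compute in time $N^{O(1)}$ a tree whose leaves are the vertices, with the following property. Give each tree edge the weight of the graph cut it induces. Then every vertex set can be separated from its complement in the tree at cost at most $\ell^3$ times its graph cut.

## 4 Theoretical Results and Algorithms

### 4.1 Weighted minors as reductions

We first justify reading Definition 1 as "$H$ is hidden in $W$".

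**Lemma 1.** *Let $W$ contain $(H,\delta)$, and let $I$ be any instance with profile $H$. There is an instance $I'$ whose profile is a rescaling of $W$, such that $OPT(I')\le OPT(I)+\delta$. Moreover, restricting any clustering of $I'$ to the roots gives a clustering of $I$ of no greater cost.*

*Proof.* Between $B_i$ and $B_j$, split $G$ into positive and negative weight in the proportion in which $I$ splits $H_{ij}$. Make all other weight of $W^x$ positive. Keeping each $B_i$ with its root proves the first claim.

Given a clustering of $I'$, let $Y_i$ be the part of $B_i$ separated from $z_i$. The clustering pays $\sum_iG(Y_i,B_i\setminus Y_i)$ inside the sets $B_i$. By condition 2, this covers the entire $G$-weight of the pairs that join different sets and touch some $Y_i$. Every other pair joining different sets is treated exactly as its two roots are. ∎

Throughout Sections 4.2–4.4, $W$ excludes $(H,\delta)$.

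### 4.2 Weighted minors from flows

A *walk* on $U\subseteq V$ is a stopping Markov chain with a random start and an acyclic transition graph. Its states sit at objects of $U$, at most two per object. Every acyclic unit flow defines a walk that starts according to the supplies, ends according to the demands, and uses each arc with probability equal to its flow.

A *move* is a transition between different objects. When $U$ is partitioned into *cells*, a *jump* is a move between cells, and a *stay* is a maximal run inside one cell. Let $f_k(u,v)$ be the probability that the $k$-th jump exists and goes from $u$ to $v$. Let $\mu_k,\mu'_k$ be the two marginals of $f_k$.

**Lemma 2.** *Let $K\ge\ell$, $m\ge1/(KN)$ and $\gamma=K^{-40}$. Let $U$ be partitioned into cells, with a reflexive symmetric relation "near" on cells. Assume that the pairs in non-near cells have total $W$-weight at most $Km$.*

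*Let $\pi$ be a distribution on $U$. Assume that, for all distributions $\pi_0,\pi_1$ with average $\pi$, there is a walk from $\pi_0$ to $\pi_1$ that makes in expectation at most $K$ jumps, and at most $KW_{uv}/m$ moves from $u$ to $v$ for all $u,v$. Then one of these walks satisfies one of the following.*

- *(a) For some cell $Q$, it visits a cell near $Q$ with probability at least $\gamma$.*
- *(b) For some $k$, the pairs with $f_k(u,v)\le\mu_k(u)\mu'_k(v)/\gamma$ have total $f_k$-mass at least $\gamma$.*

*Proof.* Suppose that none does. We show that $W$ contains $(H,\delta)$. Put $J=K^6$ and $L=K^{27}$. Since (a) fails, $\pi(v)<\gamma$ for every $v$.

*Step 1: chains.* Each linear order of $U$ splits $\pi$ into a lower and an upper half, and so specifies a walk. Given a pseudometric $\rho$, order the objects by the function $\psi$ of (F1), and let $\psi_0$ be its median. The corresponding walk has

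$$\mathbb E\rho(\text{start},\text{end})\ge2\,\mathbb E_\pi|\psi-\psi_0|\ge\mathbb E_{\pi\times\pi}\,\rho/K .$$

By the minimax theorem, one mixture of these finitely many walks satisfies this inequality for all $\rho$. By multicommodity-flow duality, the demands $\pi\times\pi$ can be routed, with congestion $K$, over the undirected start–end pairs of the mixture.

Draw two terminals independently from $\pi$, and draw a route between them. Replace each edge of the route by a trajectory of its walk, conditioned on its two ends. Call the result a *chain*. By the congestion bound:

(∗) The expected sum over a chain of any nonnegative statistic of trajectories is at most $K$ times its largest expectation under a single walk.

*Step 2: rescaling a trajectory.* Fix a walk and consider its $k$-th stay. Let $\sigma(s)$, $\sigma'(s)$ and $o(s)$ be the probabilities that this stay starts at, ends at, and visits the state $s$. For the walk started at $s$, let $P(s,s')$ be the probability of reaching $s'$ without leaving the cell. Let $P'(s,s')$ be the probability that the current stay ends at $s'$.

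If the $k$-th stay runs from $z$ to $z'$, define (with $0/0=0$)

$$a(s)=\frac{P(z,s)}{o(s)},\qquad b(s)=\frac{P'(s,z')}{\sigma'(z')},\qquad \text{density}=\frac{P'(z,z')}{\sigma'(z')} .$$

Both $a$ and $b$ vanish outside the cell of the stay. Also $\mathbb Ea(s)\le1$ and $\mathbb Eb(s)\le1$.

Let $s\to s'$ be a move from $u$ to $v$ inside the cell, with transition probability $p$. Then $o(s)p\le KW_{uv}/m$. Conditioned on $z$ and $z'$, the stay uses this move with probability

$$\frac{P(z,s)\,p\,P'(s',z')}{P'(z,z')}\le\frac{K\,a(s)\,b(s')\,W_{uv}}{m\cdot\text{density}} .$$

Give each object the sum of $a+b$ over its states. The stay crosses every cut between its two ends. So if its density is at least $L$, its ends are $(mL/K)$-connected in the resulting rescaling. The probability of density below $L$ is at most $L\sum_Q\sigma(Q)\sigma'(Q)\le L\gamma$, because (a) fails.

If the $k$-th jump goes from $u$ to $v$, give $u$ the value $1/\mu_k(u)$ and $v$ the value $1/\mu'_k(v)$. Define its density as $f_k(u,v)/(\mu_k(u)\mu'_k(v))$. Density at least $L$ again makes $u$ and $v$ $(mL/K)$-connected. Smaller density has probability at most $\gamma$, because (b) fails.

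Add these vectors over the first $J$ stays and the jumps between them. Each entry of the sum has expectation at most $6J$. Call a trajectory *good* if it has at most $J$ stays and all its densities are at least $L$. It is bad with probability at most $K/J+2JL\gamma$.

The vector of a chain is the sum of the vectors of its trajectories, multiplied by $\sqrt{K/(mL)}$. If all the trajectories are good, the terminals are 1-connected in the corresponding rescaling.

*Step 3: independent chains.* Draw roots $z_1,\dots,z_h$, and two further terminals for each pair $i<j$, all independently from $\pi$. Join $z_i$ to $z_j$ by three consecutive chains through these two terminals. There are at most $K^3$ chains. Call two chains *unrelated* if they share no terminal in this scheme. Unrelated chains are independent.

Write $x^e$ for the vector of chain $e$. By (∗) and Markov's inequality, each of the following fails with probability $O(1/K)$.

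- All trajectories are good, and the two terminals of each chain are distinct.
- Unrelated chains never visit cells that are near each other. Indeed, the first $J$ stays of the trajectories of one chain occupy at most $KJ$ cells in expectation. The other chain comes near a given cell with probability at most $K\gamma$.
- The sum of $(x^e)^\top Wx^f$ over unrelated pairs is at most $K^{-3}$. Indeed, given the previous items only non-near pairs contribute, and their expected contribution is at most $K^6(6KJ)^2\cdot2Km\cdot K/(mL)\le K^{-4}$.
- All entries of all $x^e$ are at most $(KN)^{O(1)}$.

Fix an outcome with all four properties. Unrelated chains then have disjoint supports.

*Step 4: exact bottlenecks.* Let $x^1,x^2,x^3$ be the vectors of the chains from $z_i$ to $z_j$. For $\lambda\in(0,1]$, replace $x^2$ by $\lambda x^2$ and form the following network. It has a node $v^p$ for each $p\in\{1,2,3\}$ and each $v$ in the support of $x^p$. For $u\ne v$ and $p'\in\{p,p+1\}$, it has an arc $u^p\to v^{p'}$ of capacity $x^p_ux^{p'}_vW_{uv}$. It also has infinite arcs $v^p\to v^{p+1}$ whenever both nodes exist.

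Let $c(\lambda)$ be the maximum flow from $z_i^1$ to $z_j^3$. Then $c(1)\ge1$. Also $c(\lambda)\le\lambda(KN)^{O(1)}$: take as source side all copies of the objects in the support of $x^1$, which is disjoint from that of $x^3$. Hence some $\lambda\in\{1/2,1/4,\dots\}$ satisfies

$$c(2\lambda)-c(\lambda)\ge1/O(\log KN)\ge3/K .$$

Fix this $\lambda$ and the source side $Z$ of a minimum cut. Let $c^*$ be the capacity of the cut arcs that touch layer 2. Doubling $\lambda$ raises the capacity of the cut by at most $3c^*$, so $c^*\ge1/K$.

Decompose an acyclic maximum flow into paths. Each path crosses the cut once. Keep those that cross at an arc touching layer 2. They saturate these arcs and have total value $c^*$. As no arc returns to an earlier layer, they use layer 1 only inside $Z$ and layer 3 only outside $Z$.

Now set $x^1_v=0$ when $v^1\notin Z$, and $x^3_v=0$ when $v^3\in Z$. The kept paths survive. Because of the infinite arcs, all remaining copies of an object lie on the same side of $Z$. The objects of the three chains therefore split into an $i$-side and a $j$-side. The terms $x^p_ux^{p'}_vW_{uv}$ with $|p-p'|\le1$ contribute exactly $c^*$ between the sides, and the kept flow saturates them. Multiply all three vectors by $\sqrt{H_{ij}/c^*}\le K$, so that this amount becomes $H_{ij}$.

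*Step 5: the minor.* Let $x$ be the sum of all final chain vectors. Let $B_i$ be the union of all $i$-sides, and add the unused objects to $B_1$. The sets $B_i$ are disjoint, since two chains with a common object either end at the same root or belong to the same triple.

In the expansion $W^x_{uv}=\sum_{e,f}x^e_ux^f_vW_{uv}$, obtain $G$ by dropping the terms of unrelated chains. The dropped weight is at most $K^2K^{-3}\le\delta$. Condition 1 holds by Step 4.

For condition 2, all $G$-weight between $Y$ and $V\setminus B_i$ is saturated by flow paths that connect it to $z_i$ inside $B_i$. Different triples use different terms of $G$. Since $z_i\notin Y$, each of these paths crosses between $Y$ and $B_i\setminus Y$. So $W$ contains $(H,\delta)$, a contradiction. ∎

### 4.3 Optimizing one cluster

Let $U\subseteq V$ carry rational unary costs $r_v(0),r_v(1)\ge0$, of total $N^{O(1)}$. For $X\in\{0,1\}^U$, define

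$$r(X)=\sum_vr_v(X_v),\qquad p(X)=\sum_{u<v}\big(w^+_{uv}|X_u-X_v|+w^-_{uv}X_uX_v\big).$$

**Lemma 3.** *For $0<\xi\le\alpha$, one can compute in time $\exp((\ell/\xi)^{O(1/\alpha)})$ a vector $X$ with*

$$r(X)+p(X)\le(1+\xi)\Big(\min_Y\big[r(Y)+(1+\alpha)p(Y)\big]+\xi\Big).$$

*Proof.* Add $\xi/n$ to every unary cost. Set

$$\tau=\xi/\ell^2,\quad\sigma=\tau^{C_1/\alpha},\quad\zeta=\tau\sigma^2,\quad K_0=3\ell/\tau,\quad K=50\ell K_0/\zeta,\quad\eta=K^{-83},$$

where $C_1$ is a large constant.

A Sherali–Adams solution of level $t$ consists of consistent distributions on all sets of at most $t$ variables. It can be optimized by a linear program of size $n^{O(t)}$, and conditioning on one variable costs one level. Its *value* is $\mathbb E[r+(1+\alpha)p]$. Compute a solution of minimum value at level $3+\lceil8\ell/(\tau\eta)^2\rceil$.

We round it recursively. Consider a call on a nonempty set $U$, with value $F\ge\xi/n$. Write $y_v=\mathbb EX_v$ for the current marginals.

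*Step 1: conditioning.* Write the value as $\sum_ec_e\Pr[e]$. Here $e$ ranges over the events $\{X_v=0\}$, $\{X_v=1\}$, $\{X_u=1,X_v=0\}$ and $\{X_u=X_v=1\}$. Let $\nu_e=c_e\Pr[e]/F$, and let $\nu_v$ be the sum of $\nu_e$ over the events involving $v$. We condition until every $z\in U$ satisfies

$$\sum_e\frac{c_e}F|\mathrm{Cov}(X_z,1_e)|+\sum_v\nu_v|\mathrm{Cov}(X_z,X_v)|\le\eta. \tag{1}$$

Keeping $F$ fixed, use the potential $\Phi=\sum_e\nu_e+\tau^2\Psi$, where

$$\Psi=9\sum_e\nu_e\ln\frac1{\Pr[e]}+\sum_v\nu_vy_v(1-y_v)\ge0 .$$

By Jensen's inequality, initially $\Psi\le9\ln(\sum_ec_e/F)+1\le1/\tau$. Thus $\Phi\le1+\tau$.

Suppose that $\Phi\le1+\tau$ and $z$ violates (1), with sums $I_1$ and $I_2$. Reveal $X_z$, and mark new quantities by primes. Put $D_e=\mathbb E[\nu'_e\ln(\nu'_e/\nu_e)]$. From $t\ln t-t+1\ge(t-1)^2/(2\max(1,t))$ we get

$$D_e\ge\mathbb E\frac{(\nu_e'-\nu_e)^2}{2\max(\nu_e,\nu'_e)} .$$

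By considering $\nu'\le2\nu$ and $\nu'>2\nu$ separately,

$$|\nu'-\nu|\,|y'-y|\le\tfrac12\nu(y'-y)^2+\frac{2(\nu'-\nu)^2}{\max(\nu,\nu')} .$$

The expected change of $\nu_ey_v(1-y_v)$ is at most $-\nu_e\mathbb E(y_v'-y_v)^2+\mathbb E\,|\nu_e'-\nu_e||y_v'-y_v|$. By the two displays, this is at most $-\frac12\nu_e\mathbb E(y_v'-y_v)^2+4D_e$. Each event involves at most two objects, so

$$\Psi-\mathbb E\Psi'\ge\sum_eD_e+\tfrac12\sum_v\nu_v\mathbb E(y'_v-y_v)^2\ge\tfrac12(I_1^2+I_2^2)\ge\eta^2/4 .$$

The middle inequality is Cauchy–Schwarz, using $\sum_e\nu_e\le2$ and $\mathbb E|\Pr'[e]-\Pr[e]|=2|\mathrm{Cov}(X_z,1_e)|$.

The sum $\sum_e\nu_e$ is preserved in expectation, so one outcome lowers $\Phi$ by at least $\tau^2\eta^2/4$. Choose it. After at most $8/(\tau\eta)^2$ steps, (1) holds and the value is at most $(1+\tau)F$. For each $z$, the function $g(v)=\mathrm{Cov}(X_z,X_v)$ then satisfies

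$$\sum_{u<v}w^+_{uv}|g(u)-g(v)|+F\sum_v\nu_v|g(v)|\le\eta F. \tag{2}$$

*Step 2: fixing nearly certain variables.* Let

$$G_0(\theta)=\int_0^\theta w^+(\{y\le t\},\{y>t\})\,dt\le2F .$$

Among the first $O(\alpha^{-1}\log(1/\tau))$ values $\theta_0=\tau/2,\tau/4,\dots$, one satisfies $G_0(2\theta_0)+\tau F\le(1+\alpha/2)(G_0(\theta_0)+\tau F)$. Let $T_0$ be a minimum $w^+$-cut in $U$ subject to $\{y\le\theta_0\}\subseteq T_0\subseteq\{y\le2\theta_0\}$. Comparison with the level cuts gives

$$2\theta_0\,w^+(T_0,U\setminus T_0)\le\alpha\big(G_0(\theta_0)+\tau F\big). \tag{3}$$

Define $G_1,\theta_1,T_1$ in the same way from $1-y$, starting the search at $\tau\theta_0/2$. The choice of $C_1$ ensures $\theta_1\ge\sigma$. Fix $T_0$ to 0 and $T_1$ to 1. The remaining, *free*, variables have marginals in $(\sigma,1-\sigma)$.

Pairs with a fixed end become unary costs or constants, and we count them *without* the factor $1+\alpha$. On positive pairs this saves at least $\alpha(G_0(\theta_0)+G_1(\theta_1))$. Fixing adds at most $\sum_{b}2\theta_b\,w^+(T_b,U\setminus T_b)$ to their cost. By (3), the net increase is at most $2\tau F$.

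The unary costs of fixed variables grow by a factor $1+O(\tau)$. So do negative pairs with $u\in T_1$ and $v\notin T_0$, because $\Pr[X_u=X_v=1]\ge y_v-2\theta_1\ge(1-\tau)y_v$. Negative pairs touching $T_0$ now cost nothing. Thus the value grows by $O(\tau F)$.

*Step 3: deletion prices.* Call a pair of free objects *weak* if $|\mathrm{Cov}(X_u,X_v)|\le\zeta$, and *strong* otherwise. Each outcome of a weak pair has at least $1-\tau$ times its product probability, hence probability at least $\sigma^2/2$. So weak pairs have total $W$-weight at most $4F/\sigma^2$. For free $v$, put

$$\omega_v=r_v(0)+w^+(v,T_1)+\sum_{u:\ uv\text{ weak}}w^+_{uv},$$

where $r_v$ is the unary cost before Step 2. We claim that, for each $g$ in (2),

$$\sum_v\omega_v\le10F/\sigma^2,\qquad\sum_v\omega_v|g(v)|\le3\eta F/\sigma^2. \tag{4}$$

The first and third terms of $\omega_v$ sum to at most $2F\nu_v/\sigma^2$. Also $w^+(T_1,U\setminus T_1)\le2F/\sigma$ by (3). This gives the first bound.

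For the second, the cut $T_1$ is saturated by a $w^+$-flow from $\{1-y\le\theta_1\}$ to $\{1-y>2\theta_1\}$. Along each flow path, $y$ changes by at least $\sigma$. So every $v$ on the path satisfies

$$|g(v)|\le\sum_{uu'\text{ on the path}}\Big(|g(u)-g(u')|+\sigma^{-1}|y_u-y_{u'}|\,|g(u)|\Big).$$

Apply this to the first object of each path outside $T_1$, and sum over the flow. Since $\sum_{u'}w^+_{uu'}|y_u-y_{u'}|\le F\nu_u$, the second bound follows from (2).

*Step 4: a sparse cut exists.* For a set $R$ of free objects, form a digraph with nodes $v^{in},v^{out}$ for $v\in R$ and the following arcs:

- a *crossing* arc $v^{in}\to v^{out}$ of capacity $\omega_v$, and an infinite arc back;
- for each ordered strong pair, *positive* arcs $u^{in}\to v^{in}$ and $u^{out}\to v^{out}$ of capacity $w^+_{uv}$;
- for each ordered strong pair, a *negative* arc $u^{out}\to v^{in}$ of capacity $w^-_{uv}$.

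We claim that if $|R|>3|U|/4$, then some nontrivial cut $Z$ has capacity at most $\tau F\min(|Z|,|\bar Z|)/(\ell|U|)$.

Suppose not. Let $\pi$ be uniform on $R$, and let $\pi_0,\pi_1$ have average $\pi$. Place supplies $\pi_0$ on the in-nodes and demands $\pi_1$ on the out-nodes. The net supply of a set $Z$ is at most $3\min(|Z|,|\bar Z|)/|U|$. So after all capacities are multiplied by $K_0/F$, a feasible flow exists, and it defines a walk.

Apply (F2) to $w^+$ and $d(u,v)=\Pr[X_u\ne X_v]$. This partitions $R$ into cells of diameter at most $\zeta/4$, cutting positive weight at most $8\ell F/\zeta$. Call two cells near if they contain objects $u,v$, possibly equal, with $|\mathrm{Cov}(X_u,X_v)|>\zeta$. This relation is reflexive, since free variables have variance above $\zeta$. Pairs in non-near cells are weak.

Cut a trajectory at its negative arcs. Each piece runs from an in-node to an out-node, so it contains a crossing arc. By (4), the expected number of jumps is therefore at most $K_0(32\ell/\zeta+10/\sigma^2)\le K$. The expected number of moves from $u$ to $v$ is at most $2K_0W_{uv}/F$. Thus Lemma 2 applies with $m=F$.

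Fix a cell $Q$, choose $z\in Q$, and let $g(v)=\mathrm{Cov}(X_z,X_v)$. Covariance is 1-Lipschitz in each argument with respect to $d$. Hence $|g|>\zeta/2$ on every cell near $Q$.

On the other hand, each piece contains a crossing arc. So the maximum of $|g|$ on a trajectory is at most the sum of $|g|$ over its crossing arcs, plus the variation of $g$ over its positive arcs. By (2) and (4), this has expectation at most $7K_0\eta/\sigma^2$. The walk therefore comes near $Q$ with probability at most $K^2\eta<\gamma^2$, which rules out (a).

Every jump follows a strong pair, so it joins near cells. The mass in (b) is thus below $\gamma^{-1}\gamma^2=\gamma$, which rules out (b). This contradicts Lemma 2 and proves the claim.

*Step 5: separating.* A finite cut $Z$ divides $R$ into three sets: the objects with both nodes in $Z$, those with neither, and a set $T$ with only the in-node in $Z$. Call the first two the *sides*. The capacity of $Z$ pays for $\omega(T)$, for the strong positive weight between $T$ and the sides, and for all strong weight between the sides.

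Start with $R$ equal to the set of free objects. While $|R|>3|U|/4$, use (F3) to find a cut of capacity at most $\tau F\min(|Z|,|\bar Z|)/|U|$. Fix its set $T$ to 0, and remove $T$ and the smaller side from $R$. Since $\min(|Z|,|\bar Z|)$ is at most twice the number of removed objects, the capacities total at most $2\tau F$.

Let $A$ be the union of the removed sides, and let $B$ be the final $R$. Both have size at most $3|U|/4$. Evaluate the pairs between $A$ and $B$ under the product of their marginals. The capacities pay, up to a factor 2, for fixing the sets $T$ and for the strong pairs. Weak pairs grow by a factor $1+O(\tau)$. Therefore

$$F_0+F_A+F_B+(1+\alpha)\,\chi(y_A,y_B)\le(1+O(\tau))F. \tag{5}$$

Here $F_0$ is the constant cost, $F_A$ and $F_B$ are the values inside $A$ and $B$ including their new unary costs, and $\chi$ is the multilinear cost of the pairs between $A$ and $B$.

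*Step 6: recursion.* Assume inductively that the calls on $A$ and $B$ return true cost at most $\rho$ times their value, where $1\le\rho\le1+\alpha$. First solve $A$ with the extra unary costs $(1+\alpha)\chi(\cdot,y_B)$, obtaining $X_A$. Then solve $B$ with the extra unary costs $\chi(X_A,\cdot)$. This gives

$$\mathrm{cost}_A+(1+\alpha)\chi(X_A,y_B)\le\rho\big(F_A+(1+\alpha)\chi(y_A,y_B)\big),$$

$$\mathrm{cost}_B+\chi(X_A,X_B)\le\rho\big(F_B+\chi(X_A,y_B)\big).$$

Add these, and use $\rho\le1+\alpha$ and (5). The total true cost is at most $\rho(1+O(\tau))F$.

The recursion has depth at most $\ell$, so the Sherali–Adams levels suffice. The accumulated factor is at most $(1+O(\tau))^\ell\le1+\xi\le1+\alpha$, as the induction requires. Along a branch, each pair becomes unary at most once, so the unary costs stay $N^{O(1)}$. ∎

### 4.4 Finding containers

Lemma 3 has an error proportional to all unary costs in $U$. We therefore need sets $U$, called *containers*, that are not much heavier than the cluster sought.

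Fix half-integral prices $q\ge0$ with $0<q(V)\le N^{O(1)}$. Form a graph with capacities $w^+$, and add a *ground* vertex joined to each $v$ with capacity $q_v$. Its cut function on subsets of $V$ is $\partial(S)=w^+(S,V\setminus S)+q(S)$.

A *load* on $S$ is a half-integral function $\kappa$ on $S$ with $\kappa(S)>0$ and

$$\kappa_v\ge q_v+w^+(v,V\setminus S)+w^-(v,S).$$

Call $(S,\kappa)$ *linked* if $w^+(P,S\setminus P)\ge\ell^{-2}\min(\kappa(P),\kappa(S\setminus P))$ for all $P\subseteq S$. Write $m=\kappa(S)$ and $\rho(P)=\kappa(P)+w^+(P,S\setminus P)$.

**Lemma 4.** *There is $K_1=\ell^{O(1)}$, and a list of functions $b:V\to[0,\infty]$ computable in time $(\ell N)^{O(1)}$, with the following property. For every linked $(S,\kappa)$, some $b$ in the list satisfies*

$$\min_{C\subseteq V}\big[\partial(C)+b(V\setminus C)\big]\le K_1m,\qquad\min_{P\subseteq S}\big[\rho(P)+b(S\setminus P)\big]\ge m/K_1 .$$

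*Proof.* Root the tree of (F4) at the ground. For each set $A$ of leaves below a tree edge, list the function that is $\infty$ on $A$ and 0 elsewhere. Also list $2^jw^+(z,\cdot)$ for all $z\in V$ and $0\le j\le\ell$.

By (F4), $S$ is covered by disjoint tree sets $A_i$ with $\sum_i\partial(A_i)\le\ell^3m$. Take the nonempty sets $S\cap A_i$ as cells, each near only to itself. The $W$-weight between cells is at most $(\ell^3+1)m$.

Let $\pi=\kappa/m$. By linkedness, any $\pi_0,\pi_1$ with average $\pi$ are joined by a flow in $S$ with capacities $2\ell^2w^+/m$. So Lemma 2 applies with $K=\ell^6$. Each of these walks visits a set $P$ with probability at most $K\rho(P)/m$.

In case (a), some cell $S\cap A_i$ is visited with probability at least $\gamma$. Every $P$ containing it then has $\rho(P)\ge\gamma m/K$. The function that is infinite on $A_i$ works, with $C=A_i$.

In case (b), let $f$ be $f_k$ restricted to the pairs described there. By averaging, some $z\in S$ has

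$$t:=f(z,S)\ge\tfrac\gamma3\big(\mu_k(z)+\kappa_z/m+1/n\big).$$

Take $b=2^jw^+(z,\cdot)$ with $K/t\le2^j<2K/t$, which is in the list. Then $b(V\setminus S)\le2K\kappa_z/t\le6Km/\gamma$, so $C=S$ gives the first inequality.

Moreover $b_v\ge mf(z,v)/t$, and

$$f(z,P)/t\le3\mu'_k(P)/\gamma^2\le3K\rho(P)/(\gamma^2m).$$

Thus $b(S\setminus P)\ge m-3K\rho(P)/\gamma^2$, which gives the second inequality. ∎

**Lemma 5.** *There is $K_2=\ell^{O(1/\alpha)}$, and a list of containers $C\subseteq V$ computable in time $(\ell N)^{O(1)}$, with the following property. For every linked $(S,\kappa)$, there is a container $C$ for which $P=S\cap C$ satisfies*

$$\kappa(P)>0,\qquad w^+(P,S\setminus P)\le\alpha\kappa(P),\qquad q(C)\le K_2\kappa(P).$$

*Proof.* For each $b$ of Lemma 4, let $C_0$ minimize $\partial(C)+b(V\setminus C)$, with minimum $M$. We construct sets $C_0\subseteq C_1\subseteq\cdots$ and supplies $b_j$ on $V\setminus C_j$ with three properties:

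- $b_j(v)\ge w^+(v,C_j)$;
- $b_j$ can be routed to the ground within the capacities, avoiding $C_j$;
- $q(C_j)+b_j(V\setminus C_j)\le2^jM$.

For $j=0$, take $b_0=b+w^+(\cdot,C_0)$. The properties follow from the max-flow min-cut theorem.

Given $b_j$, route $2b_j$ to the ground within doubled capacities, avoiding $C_j$. Choose an acyclic such flow that minimizes the total overload, meaning the flow in excess of the original capacities. Call a direction of an edge *spare* if its net flow is below the original capacity. Let $D$ be the set reachable through spare directions from the tails of overloaded edges, including these tails.

The ground is not in $D$. Otherwise we could divert a little flow from an overloaded edge, and from its continuation to the ground, onto a spare path. That would reduce the overload.

Every edge leaving $D$ therefore carries at least its capacity outward, and no edge outside $D$ is overloaded. Put $C_{j+1}=C_j\cup D$, and let $b_{j+1}$ be $2b_j$ plus the inflow from $D$. The three properties persist.

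Now fix a linked $(S,\kappa)$ and the function $b$ that Lemma 4 provides. Put $k_j=\kappa(S\cap C_j)$ and $s_j=b_j(S\setminus C_j)$. At most $2(k_{j+1}-k_j)$ units of flow leave $S\cap D$ toward the ground or $V\setminus S$. By conservation, $s_{j+1}\ge2s_j-2(k_{j+1}-k_j)$. So $\Theta_j=2k_j+s_j$ satisfies

$$\Theta_{j+1}\ge\Theta_j+s_j .$$

Lemma 4 gives $\Theta_0\ge m/K_1$. Routability gives $s_j\le\kappa(S\setminus C_j)$, so $\Theta_j\le2m$.

Whenever $s_j>\alpha k_j$, we have $\Theta_{j+1}\ge(1+\alpha/3)\Theta_j$. Hence $s_j\le\alpha k_j$ for some $j=O(\alpha^{-1}\log K_1)$. For this $j$ and $P=S\cap C_j$,

$$w^+(P,S\setminus P)\le s_j\le\alpha k_j,\qquad k_j\ge m/(3K_1),\qquad q(C_j)\le2^jK_1m .$$

List all the sets $C_j$ with $j$ in this range. ∎

### 4.5 The algorithm and its guarantee

To *insert* a set $S$ into a clustering, remove its objects from their clusters and make $S$ a new cluster.

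> **Algorithm 1** MinorCC
>
> **Input:** an instance whose profile excludes $(H,\delta)$; accuracy $\varepsilon$
> **Output:** a clustering $\mathcal C$
>
> 1. Start with any clustering $\mathcal C$.
> 2. Let $q_v$ be half the cost in $\mathcal C$ of the pairs at $v$. If $q=0$, stop.
> 3. For each container $C$ of Lemma 5, apply Lemma 3 with $U=C$, $\xi=\alpha/K_2$, $r_v(0)=q_v$ and $r_v(1)=w^+(v,V\setminus C)$.
> 4. If inserting one of the resulting sets lowers the cost, insert it and return to step 2. Otherwise stop.

**Theorem 1.** *Fix $H$, $\delta>0$ and $\varepsilon\in(0,1]$. On Min-CC instances with integer weights at most $\Lambda$ whose profile excludes $(H,\delta)$, Algorithm 1 deterministically returns a clustering of cost at most $(2+\varepsilon)OPT$. It runs in time $\exp(\ell^{O(1/\varepsilon^2)})$, which is quasi-polynomial in $n\Lambda$.*

*Proof.* There are at most $n^2\Lambda$ insertions, so the time bound follows from Lemmas 3 and 5.

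Let $c(S)=w^+(S,V\setminus S)+\frac12w^-(S,S)$. The pairs touching $S$ cost at least $q(S)$ before $S$ is inserted, and exactly $c(S)$ afterward. Let $Q=q(V)$ be the current cost, and suppose that $Q>(2+\varepsilon)OPT$. Then $2\,OPT\le(1-33\alpha)Q$. It suffices to show that step 3 finds a set $S$ with $c(S)<q(S)$.

For the analysis, refine an optimal clustering as follows. At each moment, let $\kappa_v$ be the sum of $q_v$, the negative weight from $v$ to its optimal cluster, and the positive weight from $v$ leaving its current part. These numbers only increase. Process each unfinished part $S$:

- If $\kappa(S)=0$, discard it.
- Otherwise, if it is not linked, split it along a violating cut.
- Otherwise, split off the set $P$ of Lemma 5. Declare $P$ finished, and let $C_P$ be its container.

Let $T$ be the positive weight cut by this process. The final total load is $\kappa^*=Q+2\,OPT+2T$.

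Charge each violating cut to the side with fewer objects. An object is charged at most $\log_2n$ times, so these cuts cost at most $\alpha\kappa^*$. The cuts from Lemma 5 also cost at most $\alpha\kappa^*$. Hence $T\le2\alpha(2Q+2T)$, which gives $T\le5\alpha Q$ and $\kappa^*\le3Q$. The finished parts therefore satisfy

$$\sum_Pq(P)=Q,\qquad\sum_Pc(P)\le2\,OPT+2T\le(1-23\alpha)Q,\qquad\sum_P\xi\,q(C_P)\le3\alpha Q .$$

So some $P$, with container $C$, has

$$(1+\alpha)c(P)+4\xi q(C)<q(P).$$

In particular $q(C)\ge1/2$.

For this container, $r+p$ evaluated at a set $S\subseteq C$ equals $c(S)+q(C\setminus S)$. At $P$, the quantity $r+(1+\alpha)p$ is below $(1-4\xi)q(C)$. Lemma 3 thus returns a set $S$ with

$$c(S)+q(C\setminus S)<(1+\xi)(1-2\xi)q(C)<q(C).$$

That is, $c(S)<q(S)$. ∎

**Corollary 1.** *Let $\mathcal W$ be a family of profiles closed under rescaling. At least one of the following holds.*

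1. *For each fixed $\varepsilon>0$, integer-weighted instances with profile in $\mathcal W$ have a $(2+\varepsilon)$-approximation in time quasi-polynomial in $n\Lambda$.*
2. *For every instance $I$ and every $\delta>0$, there is an instance $I'$ with profile in $\mathcal W$ such that any $\rho$-approximate clustering of $I'$ restricts to a clustering of $I$ of cost at most $\rho(OPT(I)+\delta)$.*

*Proof.* If some $(H,\delta)$ is excluded by all of $\mathcal W$, apply Theorem 1. Otherwise apply Lemma 1. ∎

## 5 Applications

### 5.1 Dense profiles, local profiles and their sums

Let $k,r\ge2$ be integers and let $0<\beta\le1$.

**Definition 2.** A profile $D$ is *$(k,\beta)$-dense* if any $k$ nonnegative vectors $x_i$ with disjoint supports and $\|D^{x_i}\|\ge1/2$ satisfy $\sum_{i<j}x_i^\top Dx_j\ge\beta$.

A profile $M$ is *$(r,\beta)$-local* if the objects can be placed on the vertices of a $K_r$-minor-free graph $\Gamma$ so that one of the following holds:

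- (i) each vertex holds at most one object, and $M$ is supported on the edges of $\Gamma$;
- (ii) for some $\Delta>0$, distinct objects at equal or adjacent vertices have $M_{uv}\in[\beta\Delta,\Delta]$, and all other entries are zero.

The zero profile is both dense and local.

**Lemma 6.** *If every $k$ objects include a pair with $D_{uv}\ge\beta\max D$, then $D$ is $(k,\beta)$-dense. Every pseudometric is $(2,1/2)$-dense.*

*Proof.* Write $|x|$ for the sum of the entries of $x$. In the first case, $|x_i|^2\ge1/\max D$. Draw one object from each distribution $x_i/|x_i|$. The total weight among the drawn objects is at least $\beta\max D$, and taking expectations proves the claim.

For a pseudometric, assume $|x_1|\le|x_2|$. The triangle inequality gives $|x_2|\,x_1^\top Dx_1\le2|x_1|\,x_1^\top Dx_2$. Hence $x_1^\top Dx_2\ge\|D^{x_1}\|\ge1/2$. ∎

**Theorem 2.** *Let $W=D+M$, where $D$ is $(k,\beta)$-dense and $M$ is $(r,\beta)$-local. Put $s=r^2+2k$, and let $H$ be $K_s$ with each edge subdivided once and unit weights. Then $W$ excludes $(H,\beta/(2s^4))$. Thus Theorem 1 applies for fixed $k,r,\beta$.*

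*Proof.* Put $\delta=\beta/(2s^4)$ and suppose that $W$ contains $(H,\delta)$. For an edge $e=ij$ of $K_s$, let $x_e$ be $x$ restricted to the three sets of the partition that lie along $e$. By condition 2, moving each set to its root's side never increases a $G$-cut. So $z_i$ and $z_j$ are 1-connected in $W^{x_e}$. For disjoint edges $e,f$, the supports are disjoint and $x_e^\top Wx_f\le\delta$.

By density, no $k$ disjoint edges all have $\|D^{x_e}\|\ge1/2$. Delete the ends of a maximal matching of such edges. At least $r^2$ vertices remain. For each edge $e$ among them, $M^{x_e}$ carries a flow of value $1/2$ between the two roots. Draw a path from each flow, independently, and project it to $\Gamma$.

We claim that some outcome gives vertex-disjoint projections to all disjoint edges. In case (i) this is automatic. In case (ii), let $\Gamma[p]$ be the closed neighborhood of a vertex $p$. The path of $e$ visits $p$ with probability $\phi_e(p)\le2\Delta\,x_e(p)\,x_e(\Gamma[p])$. For disjoint $e,f$, the AM–GM inequality gives

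$$\delta\ge\frac{\beta\Delta}2\sum_p\big(x_e(p)x_f(\Gamma[p])+x_f(p)x_e(\Gamma[p])\big)\ge\frac\beta2\sum_p\sqrt{\phi_e(p)\phi_f(p)}\ge\frac\beta2\sum_p\phi_e(p)\phi_f(p).$$

The two projections therefore meet with probability at most $s^{-4}$. A union bound proves the claim.

The clique on $r^2$ vertices contains $K_r$ with every edge subdivided twice. For each original vertex of $K_r$, unite the projections of its incident edges. This gives $r$ disjoint connected sets. Each middle projection joins two of them, and avoids all the other sets and middle projections. So $\Gamma$ has a $K_r$ minor, a contradiction. ∎

### 5.2 Application to global weight bounds

The padding example of Section 1 prevents any relaxation of the bound of [20] on the whole instance. Once the bound is imposed on subsets of a fixed size, it can be relaxed by any constant.

**Corollary 2.** *Fix $k\ge2$, $t\ge1$ and $\varepsilon>0$. Consider integer-weighted instances in which the average of $w^++w^-$ over the pairs of every $k$ objects is at least $\Delta_{max}/t$. They have a $(2+\varepsilon)$-approximation in time quasi-polynomial in $n\Lambda$.*

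*Proof.* Double all weights. Whenever $W_{uv}>\Delta_{max}$, subtract $(W_{uv}-\Delta_{max})/2$ from both weights of the pair. They remain nonnegative integers. Every clustering loses the same nonnegative amount, so approximation factors carry back to the original instance, as in [20]. The new profile is $(k,1/t)$-dense by Lemma 6, and Theorem 2 applies. ∎

## 6 Conclusions

Excluding one weighted minor suffices for a $(2+\varepsilon)$-approximation of min-disagreement correlation clustering, in time quasi-polynomial in the number of objects and the largest weight. A rescaling-closed family that excludes none encodes every instance with arbitrarily small error.

The main open question is whether the running time can be made polynomial. It would also be valuable to classify profiles without allowing rescaling, and to treat bounds that distinguish positive from negative weights.
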